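# Single-Sample Online Resource Allocation: Poly-Logarithmic Regret by Two Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online resource allocation with non-stationary arrivals, unknown continuous reward distributions, and one historical sample per period that shows only a query type. Feng, Jiang and Wang (2026) give a re-solving policy for this problem with regret $O((\log T)^3)$. We give a short proof of this guarantee for the same policy, with no added assumption.

The proof compares the policy's plan directly with the hindsight linear program, using two exchange arguments. The first shows that close demand curves have close optimal allocations. The second repairs a wrong decision by swapping queries of one type. No fluid or semi-fluid benchmark, duality or strong concavity is needed.

We recover their explicit bound for all horizons beyond a threshold that depends on the consumption vectors, and we show that this dependence cannot be removed. The same proof gives the optimal rate $O((\log T)^2)$ when the policy's rounding window is narrowed.

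## 1. Introduction

In online resource allocation, queries arrive one at a time, each offering a reward for a bundle of scarce resources. The decision maker must accept or reject each query before seeing the next. Demand may change over the horizon, and the only forecast may be a single record of an earlier horizon. Performance is measured by *regret*, the expected shortfall against a prophet who sees all queries in advance.

Feng, Jiang and Wang (2026) study the case in which this record lists query types but no rewards. Their main result (Theorem 4 there) is that a *Fully Adaptive Threshold Policy* has regret $O((\log T)^3)$ over $T$ periods.

Their proof replaces the prophet by a semi-fluid relaxation. It connects that relaxation to the policy through an intermediate program and two perturbation estimates, based on strong concavity and Lagrangian duality. It then expands the one-period regret to second order in three separate cases. This leads to our question:

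> *Can the policy be compared with the prophet directly, with no auxiliary program in between?*

### 1.1 Our Main Results and Contributions

**Regret Guarantees.** We prove one inequality that covers every sufficiently wide rounding window (Theorem 1). Two choices of the window give the following.

> **Main Result:** *The policy of Feng, Jiang and Wang has regret $O((\log T)^3)$, uniformly over capacities and arrival distributions. With a narrower rounding window, its regret is $O((\log T)^2)$.*

Their theorem also displays an explicit bound that does not involve the consumption vectors. We prove that bound for $T\ge T_0$, where $T_0$ does involve them (Theorem 2). Without such a qualification the displayed bound is false (Example 1).

**A Proof by Two Exchanges.** Apart from standard concentration, the proof has two steps.

1. *An exchange between two programs.* Suppose the policy's plan and the prophet's solution were far apart. Moving them toward each other along a suitable direction would then increase the sum of their objectives. This is impossible, because both are optimal (Lemma 1).
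2. *An exchange within one type.* If the prophet disagrees with the current decision, we swap the current query with the marginal unit of its type. A swap is needed only when the two have nearly the same rank, so it is both rare and cheap (Lemma 3).

Both steps hold path by path. It therefore does not matter that the policy's estimate uses the current reward, or that a program is degenerate. Table 1 compares the proof with the closest analyses.

**Table 1. Comparison with related analyses**

| | Information | Main tools | Regret |
|---|---|---|---|
| Jiang et al. (2025) | known i.i.d. law | semi-fluid relaxation, Lipschitz analysis of a convex program | $O((\log T)^2)$ |
| Zhang (2026b) | known i.i.d. law, random sizes | averaged cutoffs, Hoffman's bound | $O((\log T)^2)$ in the regular case |
| Xu et al. (2026) | samples with rewards | uniform dual convergence, tracking of the capacity process | $O((\log T)^2)$ |
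| Feng et al. (2026) | type-only samples | semi-fluid relaxation, duality, strong concavity | $O((\log T)^3)$ |
| This paper | type-only samples | two exchanges | $O((\log T)^3)$; $O((\log T)^2)$ after retuning |

### 1.2 Other Related Literature

**Network Revenue Management with Logarithmic Regret.** We make the prophet follow the policy and pay for each disagreement. This is the compensated coupling of Vera and Banerjee (2021). The principle that a small threshold error has a quadratic cost comes from the multi-secretary analyses of Bray (2025) and Besbes et al. (2024).

The closest predecessor of the policy is due to Jiang et al. (2025). They round service probabilities near $0$ and $1$, in the spirit of Bumpensanti and Wang (2020), so that the benchmark solution can be repaired in the current type alone. We use rounding for the same purpose, but repair the actual hindsight solution instead of a semi-fluid one. Zhang (2026b) also works with hindsight solutions, for a different policy, and bounds the loss by a cutoff width times a borderline mass. Zhang (2026a) proves the $\Omega((\log T)^2)$ lower bound.

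**Online Allocation with Samples.** Balseiro et al. (2023) and Ghuge et al. (2025) study single samples that include rewards. With such samples, Xu et al. (2026) obtain $O((\log T)^2)$ regret, even when reward distributions vary over time. They assume smoothly varying distributions, capacities linear in $T$ and a non-degeneracy condition, so their theorem does not cover our setting.

**Proximity in Optimization.** Lemma 1 decomposes the difference of two optimal solutions into sign-compatible directions. This technique is from Cook et al. (1986), and Hochbaum and Shanthikumar (1990) developed such proximity results for separable convex programs. We apply it with the uniform distance between demand curves. One application then handles the errors in the arrival counts, the reward estimates and the realized future rewards.

## 2. Preliminaries

There are $m$ resources with capacities $\mathbf C\in\mathbb R^m_{\ge0}$, and $n$ query types. Serving a query of type $j$ consumes $\mathbf a_j\in\mathbb R^m_{\ge0}$. Let $A\neq0$ be the matrix with columns $\mathbf a_j$, and let $a_{\max}$ and $a_{\min}$ be its largest and smallest positive entries.

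In period $t\in[T]$, a query arrives with type $j_t\sim P_t$ and reward $r_t\sim F_{j_t}$, independently across periods. The distributions $P_t$ and $F_j$ are unknown. Before the first period, the policy receives samples $\hat j_t\sim P_t$, one for each $t$, independent of each other and of the queries.

After seeing $(j_t,r_t)$, the policy chooses $x_t\in\{0,1\}$. The remaining capacity starts at $\mathbf c_1=\mathbf C$, evolves as $\mathbf c_{t+1}=\mathbf c_t-x_t\mathbf a_{j_t}$, and must stay nonnegative.

**Assumption 1.** Each $F_j$ is supported on an interval $[\underline r_j,\bar r_j]\subset(0,\infty)$. On that interval it has a density with values in $[\alpha,\beta]$, where $\alpha>0$.

**Assumption 2.** There is a known $\gamma>0$ with $P_t(j)\ge\gamma$ for all $t$ and $j$.

Write $\bar r=\max_j\bar r_j$, and note that $n\le1/\gamma$. Logarithms are natural. For a distribution function $G$, we put $G^{-1}(p)=\inf\{r:G(r)\ge p\}$.

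**Regret and the Hindsight Benchmark.** The regret is $\mathbb E[V^{\rm off}-\sum_t r_tx_t]$, where $V^{\rm off}$ is the largest total reward of a set of queries that fits within $\mathbf C$. Define the *hindsight LP*

$$
W_t=\max\Big\{\sum_{\tau=t}^T r_\tau\xi_\tau:\ \sum_{\tau=t}^T\xi_\tau\mathbf a_{j_\tau}\le\mathbf c_t,\ \ 0\le\xi_\tau\le1\Big\},\qquad W_{T+1}=0 .
$$

Since $V^{\rm off}\le W_1$, telescoping gives

$$
\mathrm{Regret}\le\sum_{t=1}^T\mathbb E[L_t],\qquad L_t:=W_t-r_tx_t-W_{t+1}. \tag{1}
$$

Here $r_tx_t+W_{t+1}$ is the value of the hindsight LP under the extra constraint $\xi_t=x_t$. So $L_t$ is at most the reward lost in any *repair* that turns an optimal solution into a feasible one with $\xi_t=x_t$.

**Standard Tools.** Our proofs use three outside facts.

- *Finite generation* (see Schrijver 1986). A polyhedral cone is the set of nonnegative combinations of finitely many vectors.
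- *Hoeffding's inequality* (Hoeffding 1963). The average of $k$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$.
- *The DKW inequality* (Massart 1990). The empirical distribution function of $k$ i.i.d. variables differs from the true one by more than $\varepsilon$ in sup norm with probability at most $2e^{-2k\varepsilon^2}$.

## 3. Demand-Curve Framework

The policy and the prophet solve the same kind of program with different data. A *market* gives each type $j$ a quantity $b_j\ge0$ and a reward distribution function $G_j$ with bounded support. Define

$$
N_j(r)=b_j\big(1-G_j(r)\big)\quad(r\in\mathbb R),\qquad v_j(u)=G_j^{-1}(1-u/b_j)\quad(0<u<b_j).
$$

The *demand curve* $N_j(r)$ is the quantity that offers more than $r$. If type $j$ is laid out on $[0,b_j]$ from best to worst, then $v_j(u)$ is the reward at position $u$. The two are related by

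$$
v_j(u)\le r\iff N_j(r)\le u. \tag{2}
$$

An *optimal allocation* for capacity $\mathbf c$ is a solution of

$$
\max\Big\{\sum_j\int_0^{y_j}v_j(u)\,du:\ A\mathbf y\le\mathbf c,\ \ \mathbf 0\le\mathbf y\le\mathbf b\Big\}. \tag{3}
$$

### 3.1 Proximity of Optimal Allocations

The first exchange gives the following deterministic lemma. Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *There is a constant $H$, depending only on $A$, with the following property. Suppose two markets satisfy $|N_j(r)-\hat N_j(r)|\le\Delta$ for all $j$ and $r$, and each $\hat N_j$ is continuous. If $\mathbf y$ and $\hat{\mathbf y}$ are optimal allocations of these markets for the same capacity, then*

$$\|\mathbf y-\hat{\mathbf y}\|_\infty\le H\Delta .$$

### 3.2 Estimation of Demand Curves

Fix a period $t$ and let $s=T-t+1$. We compare two markets and omit their dependence on $t$ from the notation.

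**The Hindsight Market.** Let $b_j$ be the number of type-$j$ queries in periods $t,\dots,T$. Let $\tilde F_j$ be the empirical distribution function of their rewards (arbitrary if $b_j=0$). In the market $(b_j,\tilde F_j)_j$, the $k$-th best query of a type occupies the positions $(k-1,k)$. Within each type it is optimal to serve the best queries first. Hence program (3) with capacity $\mathbf c_t$ is the hindsight LP, and its solution serves the positions $[0,y_j]$.

**The Forecast Market.** Let $\hat b_j$ be the number of type-$j$ samples among $\hat j_t,\dots,\hat j_T$. Let $X_1,\dots,X_{d_j}$ be the type-$j$ rewards observed in periods $1,\dots,t$. Following Feng et al. (2026), set

$$
\hat F_j(r)=\frac1{d_j}\sum_{i=1}^{d_j}K\big(\sqrt{d_j}\,(r-X_i)\big),
$$

where $K$ is the distribution function of a density supported on $[-1,1]$. If $d_j=0$, take a uniform distribution. The forecast market is $(\hat b_j,\hat F_j)_j$, and its demand curves are continuous.

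To measure the estimation error, put

$$
w_t=\frac1{\sqrt t}+\frac1{\sqrt{T-t+1}},\qquad \eta_t=\frac{4+2\beta}{\gamma}\sqrt{\log T}\;w_t .
$$

**Lemma 2.** *Let $T\ge3$ and $\eta_t\le1$. With probability at least $1-10n/T^2$, every type $j$ satisfies*

$$
b_j\ge\frac{\gamma s}2\ge\frac1{\eta_t},\qquad|\hat b_j-b_j|\le\eta_tb_j,\qquad\|\tilde F_j-F_j\|_\infty\le\eta_t,\qquad\|\hat F_j-F_j\|_\infty\le\eta_t . \tag{4}
$$

## 4. Regret of Fully Adaptive Thresholds

**Algorithm Design.** We state the policy of Feng et al. (2026) with a parameter $\ell$ for the width of its rounding window.

> **Fully Adaptive Threshold Policy with width $\ell$.** In each period $t$:
>
> 1. Observe $j=j_t$ and $r_t$, and form the forecast market.
> 2. Compute an optimal allocation $\hat{\mathbf y}$ of that market for capacity $\mathbf c_t$. Write $\hat y_j=\hat b_j\hat q$ with $\hat q\in[0,1]$.
> 3. Let $\rho_t=\ell w_t$. If $\hat q\ge1-\rho_t$, set $M_t=\underline r_j$. Otherwise, if $\hat q\le\rho_t$, set $M_t=\bar r_j+1$. Otherwise, set $M_t=\hat F_j^{-1}(1-\hat q)$.
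> 4. Accept if and only if $r_t\ge M_t$ and $\mathbf a_j\le\mathbf c_t$.

Step 2 is their estimated program, written in quantities instead of service probabilities. Their choice of width is

$$
\ell=2\kappa\log T,\qquad\kappa=\frac{4\beta\sqrt n}{\alpha\gamma}+\frac{2\beta k_1}{\alpha\gamma^{3/2}},
$$

where $k_1$ is the constant in their kernel error bound. Our results use the constants

$$
B=\Big(1+\frac{n\,a_{\max}}{a_{\min}}\Big)\bar r,\qquad\Gamma=\frac{12(H+\gamma)(2+\beta)}{\gamma^2},
$$

and the smallest admissible width $\ell_0=\Gamma\sqrt{\log T}$.

**Theorem 1.** *Under Assumptions 1 and 2, let $T\ge3$ and $\ell\ge\ell_0$. For all capacities, the policy with width $\ell$ satisfies*

$$
\mathrm{Regret}\le\frac{(\ell+\ell_0)^2}{\alpha}\,(2\log T+2+2\pi)+33B\ell^2 . \tag{5}
$$

*In particular, the width $\ell=\ell_0$ gives regret $O((\log T)^2)$.*

This order is optimal. Zhang (2026a, Theorem 4.8) proves an $\Omega((\log T)^2)$ lower bound for the multi-secretary problem with a known mixture of two separated uniform distributions. That is a stationary case of our model with $m=1$ and two types of unit size. Our proofs do not use this lower bound.

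Substituting $\ell=2\kappa\log T$ gives the main theorem of Feng et al. (2026).

**Theorem 2.** *Under Assumptions 1 and 2, the policy with width $2\kappa\log T$ has regret $O((\log T)^3)$. More precisely, let $T_0=\max\{3,\ e^{25\Gamma^2/\kappa^2},\ e^{413\alpha B}\}$. For $T<T_0$ the regret is at most $\bar rT_0$, and for $T\ge T_0$,*

$$
\mathrm{Regret}\le\frac{5\kappa^2(\log T)^2}{\alpha}\,(2\log T+2+2\pi). \tag{6}
$$

**Comparison with the Original Statement.** The bound displayed by Feng et al. is the right side of (6) plus the positive terms

$$
\frac{2\log T+2+2\pi}{\alpha\gamma}+(2s_0+1+m)\bar r,\qquad s_0=\max\Big\{144\kappa^2(\log T)^2,\ \frac{4}{\gamma^2\kappa^2(\log T)^2},\ \frac2\gamma\Big\}.
$$

Theorem 2 therefore proves it for $T\ge T_0$. The threshold $T_0$ does not depend on the capacities or on the $P_t$, but it does depend on $A$. This cannot be avoided.

**Example 1.** Take one resource of capacity $1$ and two equally likely types, of sizes $1$ and $1/T$. All rewards are uniform on $[1,2]$. Apart from $T$, every parameter in the displayed bound is fixed, so that bound is $O((\log T)^3)$.

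Since $\rho_1\ge2\kappa\log T>1$, the policy accepts the first query, whatever the samples are. With probability $1/2$ this query has size $1$, and the policy earns at most $2$ in total. The prophet can instead serve all the small queries, which are worth $\frac34(T-1)$ in expectation. The regret is therefore at least $\frac38(T-1)-1$, which exceeds the displayed bound for large $T$.

Feng et al. also assume that every type occurs among the samples. We do not need this. Imposing it by conditioning raises the regret by at most $\bar rTn(1-\gamma)^T$, because the pathwise regret lies in $[0,\bar rT]$. The positive terms above absorb that amount for large $T$.

**Key Aspects of the Proof.** By Lemmas 1 and 2, the policy and the prophet plan to serve nearly the same fraction of the current type. Rounding then ensures that a swap is available. If the policy accepts, the prophet serves at least one unit of this type. If the policy rejects, the prophet leaves at least one unit unserved.

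A swap is needed only when the relative rank of the current query is within $O(\rho_t)$ of the prophet's cutoff, and it then costs $O(\rho_t)$. The rank is uniformly distributed, so the expected cost is $O(\rho_t^2)$.

**Lemma 3.** *(a) In every period, $L_t\le B$.*

*(b) If $T\ge3$, $\ell\ge\ell_0$ and $\rho_t\le1/2$, then*

$$\mathbb E[L_t]\le\frac{(\ell+\ell_0)^2w_t^2}{\alpha}+\frac{10nB}{T^2}.$$

Summing over $t$ gives Theorem 1. The proofs are in Appendix B.

## 5. Conclusion and Future Directions

Poly-logarithmic regret with type-only samples follows from two facts. Optimal allocations are Lipschitz in the demand curves, and queries of one type can be swapped without changing resource use. Non-stationarity enters only through Hoeffding's inequality for the arrival counts.

We have not optimized the constants, and $T_0$ can be very large. It would be useful to know the best dependence on $A$ that any policy can achieve. Another direction is to let the reward distributions vary over time, in which case the rank of the current query is no longer uniform.

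## Appendix A. Missing Proofs in Section 3

**Proof of Lemma 1.** Prescribing a weak sign for each coordinate of $\mathbf z$ and of $A\mathbf z$ defines a polyhedral cone. These finitely many cones cover $\mathbb R^n$. For each cone, fix a finite set of nonzero generators $\mathbf g$, scaled so that every nonzero coordinate has absolute value at least $1$. Let $H$ be the largest value of $\sum_{\mathbf g}\|\mathbf g\|_\infty$ over the cones.

Put $\mathbf z=\hat{\mathbf y}-\mathbf y$ and suppose that $\|\mathbf z\|_\infty>H\Delta$. Write $\mathbf z$ as a nonnegative combination of the generators of a cone containing it. Some generator $\mathbf g$ has a coefficient greater than $\Delta$. No cancellation occurs within a cone, so

$$
g_j>0\Rightarrow z_j>\Delta,\qquad g_j<0\Rightarrow z_j<-\Delta, \tag{7}
$$

and $(A\mathbf z)_i$ has the same strict sign as $(A\mathbf g)_i$ whenever the latter is nonzero. For small $\varepsilon>0$, replace $\mathbf y$ by $\mathbf y+\varepsilon\mathbf g$ and $\hat{\mathbf y}$ by $\hat{\mathbf y}-\varepsilon\mathbf g$.

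*Both allocations remain feasible.* Letting $r\to-\infty$ in the hypothesis gives $|b_j-\hat b_j|\le\Delta$. Each constraint that a move tightens has slack:

- If $g_j>0$, then $y_j<\hat y_j-\Delta\le b_j$ and $\hat y_j>0$.
- If $(A\mathbf g)_i>0$, then $(A\mathbf y)_i<(A\hat{\mathbf y})_i\le c_i$.

For negative coordinates, the same statements hold with the markets interchanged.

*The sum of the two objectives increases.* For $u\in(0,b_j)$ and $\hat u\in(0,\hat b_j)$, we claim that

$$
\hat u-u>\Delta\Rightarrow v_j(u)>\hat v_j(\hat u),\qquad\hat u-u<-\Delta\Rightarrow v_j(u)<\hat v_j(\hat u). \tag{8}
$$

Let $r=\hat v_j(\hat u)$, so that $\hat N_j(r)=\hat u$ by continuity. In the first case $N_j(r)\ge\hat u-\Delta>u$, and (2) gives $v_j(u)>r$. In the second case, continuity gives $r'<r$ with $\hat N_j(r')\le u-\Delta$. Then $N_j(r')\le u$, and (2) gives $v_j(u)\le r'<r$. This proves (8).

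Type $j$ changes the sum of the objectives by

$$
g_j\int_0^\varepsilon\big[v_j(y_j+\theta g_j)-\hat v_j(\hat y_j-\theta g_j)\big]\,d\theta
$$

if $g_j\ne0$, and leaves it unchanged otherwise. By (7) and (8), each such change is positive for small $\varepsilon$. Since $\mathbf g\ne\mathbf 0$, one of the two optimal allocations has been improved, a contradiction. ∎

**Proof of Lemma 2.** The condition $\eta_t\le1$ gives $\sqrt{s\log T}\le\gamma s/4$ and $\sqrt{t\log T}\le\gamma t/4$.

Fix $j$. The counts $b_j$ and $\hat b_j$ have the same mean, which is at least $\gamma s$. The count $d_j$ has mean at least $\gamma t$. By Hoeffding's inequality for these three counts, except with probability $6/T^2$,

$$
b_j\ge\gamma s/2,\qquad d_j\ge\gamma t/2,\qquad|\hat b_j-b_j|\le2\sqrt{s\log T}.
$$

Since $\eta_t\gamma s/2\ge2\sqrt{s\log T}\ge1$, the first two claims in (4) follow.

Let $\bar F_j$ be the empirical distribution function of $X_1,\dots,X_{d_j}$. Given all the types, the type-$j$ rewards are i.i.d. By the DKW inequality, except with further probability $4/T^2$,

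$$
\|\tilde F_j-F_j\|_\infty\le\sqrt{(\log T)/b_j}\le\eta_t,\qquad\|\bar F_j-F_j\|_\infty\le\sqrt{(\log T)/d_j}.
$$

With $h=d_j^{-1/2}$, the support of the kernel gives $\bar F_j(r-h)\le\hat F_j(r)\le\bar F_j(r+h)$. Since $F_j$ is $\beta$-Lipschitz,

$$\|\hat F_j-F_j\|_\infty\le\big(\sqrt{\log T}+\beta\big)/\sqrt{d_j}\le\eta_t .$$

A union bound over $j$ completes the proof. ∎

## Appendix B. Missing Proofs in Section 4

**Proof of Lemma 3(a).** Take an optimal solution of the hindsight LP and set $\xi_t=0$. From every type, remove $a_{\max}/a_{\min}$ served units, or all of them if there are fewer. This loses at most $B$. Each resource is now either unused or has slack at least $a_{\max}$. Since $x_t\mathbf a_{j_t}\le\mathbf c_t$, setting $\xi_t=x_t$ is feasible. ∎

**Proof of Lemma 3(b).** Write $\eta=\eta_t$, $\rho=\rho_t$ and $\zeta=(6H/\gamma+1)\eta$. By the choice of $\Gamma$,

$$
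\zeta+5\eta=\ell_0w_t\le\rho\le1/2. \tag{9}
$$

Let $\mathbf y$ be the lexicographically smallest optimal allocation of the hindsight market for capacity $\mathbf c_t$. Symbols without a type subscript refer to the current type $j_t$. Put $q=y/b$, noting that $b\ge1$.

*Step 1: the position of the current query is uniform.* Let $k$ be the rank of $r_t$ among the $b$ remaining rewards of its type, which are almost surely distinct. For the analysis only, draw a point $p$ uniformly from $(k-1,k)$ and put $U=p/b$. Then $v(p)=r_t$.

Condition on the samples, the earlier queries, all the types, and the unordered set of remaining rewards of each type. This determines $\mathbf c_t$, $b$ and $q$. By exchangeability, $k$ is still uniform on $\{1,\dots,b\}$. Hence $U$ is uniform on $(0,1)$ and independent of $q$.

*Step 2: the two plans are close.* In this step and the next, assume that (4) holds. For every type $j$, the hindsight and forecast demand curves differ by at most

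$$|b_j-\hat b_j|+b_j\|\tilde F_j-\hat F_j\|_\infty\le3\eta s .$$

Lemma 1 gives $|y-\hat b\hat q|\le3H\eta s$, and therefore

$$
|q-\hat q|\le\frac{3H\eta s+|\hat b-b|}{b}\le\zeta. \tag{10}
$$

For $0<u<b$ we have $\tilde F(v(u)-)\le1-u/b\le\tilde F(v(u))$. Since $F$ is continuous, this gives $|1-F(v(u))-u/b|\le\eta$. Apply this at $p$ and at $u$, and use $\|\hat F-F\|_\infty\le\eta$ and the density lower bound. We obtain

$$
|1-\hat F(r_t)-U|\le2\eta,\qquad|v(u)-r_t|\le\frac{|u/b-U|+2\eta}{\alpha}. \tag{11}
$$

*Step 3: the swap.* Put $\delta=\rho+\zeta+2\eta$. We show that

$$
L_t\le\frac{|U-q|+3\eta}{\alpha}\;\mathbf 1\{|U-q|\le\delta\}. \tag{12}
$$

Suppose first that $r_t\ge M_t$. The threshold rule and $\rho\le1/2$ give $\hat q\ge\rho$ and $1-\hat F(r_t)\le\hat q+\rho$. By (9)–(11),

$$q\ge\eta\ge1/b\qquad\text{and}\qquad U\le q+\delta .$$

Thus $y\ge1$. Feasibility of $\mathbf y$ then gives $\mathbf a_{j_t}\le\mathbf c_t$, so $x_t=1$. If $k\le y$, the hindsight solution serves query $t$ in full, and $L_t=0$. Otherwise $U>q-1/b\ge q-\delta$. We repair the solution by serving the positions $[0,y-1]$ together with query $t$. Resource use is unchanged, and

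$$L_t\le\int_{y-1}^{y}\big(v(u)-r_t\big)\,du .$$

Suppose next that $r_t<M_t$, so that $x_t=0$. The threshold rule gives $\hat q\le1-\rho$ and $1-\hat F(r_t)\ge\hat q-\rho$. By (9)–(11),

$$q\le1-\eta\le1-1/b\qquad\text{and}\qquad U\ge q-\delta .$$

Thus $y\le b-1$. If $k-1\ge y$, the hindsight solution does not serve query $t$, and $L_t=0$. Otherwise $U<q+1/b\le q+\delta$. We repair the solution by serving the positions $[0,y+1]$ except query $t$. Resource use is again unchanged, and

$$L_t\le\int_{y}^{y+1}\big(r_t-v(u)\big)\,du .$$

In both integrals $|u/b-q|\le1/b\le\eta$, so (11) yields (12).

*Step 4: the expected loss.* The right side of (12) is nonnegative, and it is defined whether or not (4) holds. By Step 1, its expectation is at most

$$
\frac2\alpha\int_0^\delta(x+3\eta)\,dx\le\frac{(\delta+3\eta)^2}{\alpha}=\frac{(\ell+\ell_0)^2w_t^2}{\alpha}.
$$

By Lemma 2 and part (a), the event that (4) fails adds at most $10nB/T^2$. ∎

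**Proof of Theorem 1.** If $\rho_t>1/2$, then $\min\{t,T-t+1\}<16\ell^2$. There are at most $32\ell^2$ such periods, and we bound them by Lemma 3(a). Using Lemma 3(b) for the other periods, (1) gives

$$
\mathrm{Regret}\le\frac{(\ell+\ell_0)^2}{\alpha}\sum_{t=1}^Tw_t^2+32B\ell^2+\frac{10nB}{T}.
$$

The last term is at most $B\ell^2$, because $\ell\ge\Gamma\ge24/\gamma\ge24n$.

The function $x\mapsto(x(T+1-x))^{-1/2}$ is convex on $(0,T+1)$, and its integral over that interval is $\pi$. Its value at $t$ is at most its integral over $[t-\frac12,t+\frac12]$. Hence

$$
\sum_{t=1}^Tw_t^2=2\sum_{t=1}^T\frac1t+2\sum_{t=1}^T\frac1{\sqrt{t(T+1-t)}}\le2\log T+2+2\pi ,
$$

which proves (5). ∎

**Proof of Theorem 2.** The regret never exceeds $\bar rT$, which settles the case $T<T_0$.

Let $T\ge T_0$ and $\ell=2\kappa\log T$. From $\log T\ge25\Gamma^2/\kappa^2$ we get $\ell_0\le\ell/10$. So Theorem 1 applies, and $(\ell+\ell_0)^2\le4.84\,\kappa^2(\log T)^2$. From $\log T\ge413\alpha B$ we get

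$$
33B\ell^2=132B\kappa^2(\log T)^2\le\frac{0.16\,\kappa^2(\log T)^2}{\alpha}\cdot2\log T .
$$

Substituting these two estimates in (5) gives (6). ∎
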